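\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\law}{\operatorname{law}}

\title{Long-Horizon Time Series Generation with Deep Linear Recurrences:\\ A Classification by Depth and Block Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear controlled differential equations are universal time-series generators on a fixed interval. We determine what they can generate when a single model must be accurate at every horizon. Our models are noise-driven stacks of linear recurrences on a uniform grid, with arbitrary continuous gates and readouts, whose hidden states stay bounded in probability. Targets are stationary, ergodic and integrable, possibly with stationary covariates, and error is Wasserstein distance per time step. For every depth $L$ and block size $b$, we prove that a target can be approximated exactly when it is a stationary code of two independent sources: white noise, and a limit of $L$-fold unitary recurrences of block size $b$ that never read the noise. Three consequences follow for unconditional generation. On weakly mixing targets, dense selective models of any depth approximate no more than one non-selective diagonal layer does. On general targets, depth and block size give two strict hierarchies, and neither can replace the other. Finally, a mixing four-symbol process stays a fixed distance from all these models. The main step is a relative form of Rudolph's theorem on compact extensions of Bernoulli shifts, which we prove in full.
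\end{abstract}

\section{Introduction}

A recurrent generator uses the same parameters at every step and can be run for as long as one likes. Its approximation theory, however, is usually stated on a fixed interval. Berndt et al.~\cite{berndt} prove that maximally expressive Structured Linear Controlled Differential Equations (SLiCEs) approximate every continuous causal pushforward of a compactly supported path law. The approximating model depends on the interval, so the theorem does not say which time series one model can reproduce at all lengths.

The same work asks whether the structure of the transition matrices matters for generation. It separates dense selective transitions from diagonal and from non-selective ones, for a single layer with a linear readout and a prescribed binary input. Practical generators have many layers and non-linear readouts, and may use their noise in any way. It is not clear which separations survive this freedom.

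We answer both questions for stationary ergodic time series on a uniform grid, with error measured per time step. Gates and readouts range over all continuous functions. The only stability assumption is that the hidden states stay bounded in probability. We do not assume contraction, Lipschitz bounds or finite precision.

\paragraph{Main contributions}
\textbf{(1)} For each depth and block size, we characterise the laws that can be approximated uniformly in the horizon, with or without covariates (Theorem~\ref{thm:main}). The characterisation is a normal form: the noise need only pass through a delay line, and no gate needs to read it.
\textbf{(2)} For weakly mixing targets, this makes every architecture equivalent to a single non-selective diagonal layer with a non-linear readout (Corollary~\ref{cor:collapse}). It also shows that the class of all stable linear generators is not universal (Corollary~\ref{cor:scenery}).
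\textbf{(3)} For general targets, we show that one extra layer, or one extra dimension per block, can make the difference between exact generation and doing no better than the zero output (Proposition~\ref{prop:gaps}).

\subsection{Related work}

\paragraph{Expressivity of state space models.}
Universality of Linear CDEs and SLiCEs on compact sets of paths is established in~\cite{cirone,walker}, and transferred to path laws in~\cite{berndt}. Work on unbounded lengths concentrates on state tracking~\cite{merrill,sarrof,grazzi}. In particular, Shakerinava et al.~\cite{shakerinava} relate the depth of finite-precision complex diagonal models to the solvable groups they track. These lower bounds concern a given function of a given input. They do not constrain a generator, which only has to produce the right law.

\paragraph{State-space systems with random inputs.}
Approximation over infinite time is known for fading-memory filters~\cite{boyd} and, in $L^p$, for filters of stochastic inputs~\cite{gonon}. Ortega and Rossmannek~\cite{ortega} prove existence, uniqueness and continuity of the output law under stochastic contractivity. We ask the converse question of which laws can arise, and we allow models that never forget their initial state.

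\paragraph{Ergodic theory.}
Our error is the real-valued form~\cite{gray} of Ornstein's $\bar d$-distance, under which stationary codes of white noise form a closed class~\cite{ornstein}. Thouvenot~\cite{thouvenot} developed this theory relative to a factor. The closest earlier result is Rudolph's theorem that a weakly mixing isometric extension of a Bernoulli shift is Bernoulli~\cite{rudolph}. To pass through several layers we need it relative to an arbitrary ergodic factor. We know of no published proof of that form and give one here. It keeps Rudolph's idea of improving a coupling on nested scales, and implements it with noise resampling and Marton's coupling inequality~\cite{marton}. The towers in our classification come from the structure theory of Furstenberg and Zimmer~\cite{f77,z76}.

\section{Universality over unbounded horizons}

We first define the models and the error. We then state the classification and give examples that separate its classes.

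\subsection{Linear generators}

A \emph{system} is a standard probability space with an invertible measure-preserving map, always written $T$. Let $B$ be the shift on a sequence $\omega=(\omega_t)_{t\in\mathbb Z}$ of independent standard Gaussians.

Covariates are described by an ergodic system $V$ whose space is compact metric and whose map is a homeomorphism. We draw $v\in V$ independently of $\omega$ and put $v_t=T^tv$. A one-point space gives unconditional generation, and a rotation gives calendar features. The shift on the paths of a bounded stationary ergodic process gives conditioning on that process.

\begin{definition}[Linear generator]\label{def:gen}
A linear generator of depth $L$ has finite-dimensional complex states $h^1_t,\dots,h^L_t$. Writing $x^\ell_t=(v_t,\omega_t,h^1_t,\dots,h^\ell_t)$, it evolves for $t\ge1$ by
\begin{equation}\label{eq:gen}
h^\ell_t=A_\ell(x^{\ell-1}_{t-1},x^{\ell-1}_t)\,h^\ell_{t-1}+\beta_\ell(x^{\ell-1}_{t-1},x^{\ell-1}_t),
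\qquad \widehat Y_t=r(x^L_t),
\end{equation}
where $A_\ell,\beta_\ell,r$ are continuous. The initial states are arbitrary random variables. The generator is \emph{stable} if the laws of the states $h^\ell_t$, $t\ge0$, form a tight family. It has \emph{block size} $b\ge1$ if each $A_\ell$ is block diagonal, with a fixed pattern of blocks of size at most $b$. It has \emph{block size $0$} if each $A_\ell$ is diagonal with non-negative real entries. It is \emph{non-selective} if each $A_\ell$ is constant.
\end{definition}

Block size $0$ abstracts Mamba, and constant transitions abstract S4. On a uniform grid, a Linear CDE with a piecewise linear control has the form~\eqref{eq:gen}, with $A_\ell$ the exponential of a linear function of the control increment. An Ornstein--Uhlenbeck prior or a lag feature adds further layers. Hence the G-SLiCE sampler of~\cite{berndt}, with a causal backbone, stationary features and finitely many explicit solver steps, is a linear generator of finite depth.

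\subsection{The classification}

A \emph{target} is a process $(Y_t)_{t\in\mathbb Z}$ in $\mathbb R^d$ such that $(v_t,Y_t)$ is stationary and ergodic and $\E|Y_0|<\infty$. The error of a generator at horizon $N$ is
\begin{equation}
\W_N=\inf\ \frac1N\sum_{t=1}^N\E|\widehat Y_t-Y_t|,
\end{equation}
where the infimum runs over couplings of the generator and the target that share the same $v$.

\begin{definition}[Towers]
Let $Z$ be an ergodic system and $K$ a compact metrisable group. A \emph{$K$-step} over $Z$ is a map
\[
(z,g)\longmapsto(Tz,c(z)g)\quad\text{on }Z\times K,
\]
with $c:Z\to K$ measurable, together with an ergodic invariant measure that projects to the measure of $Z$. A \emph{$(b,L)$-tower} is obtained from $V$ by $L$ successive steps with groups of the form $U(b)^m$, where $U(0)$ is the trivial group. A \emph{$(b,L)$-limit tower} is an extension of $V$ generated by an increasing sequence of $(b,L)$-towers.
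\end{definition}

A tower is thus a stack of unitary recurrences with a random initial state and no noise input. For generators and towers alike, the value $\infty$ for $b$ or $L$ means that any finite value is allowed.

\begin{theorem}[Classification of linear generators]\label{thm:main}
Let $0\le b\le\infty$ and $1\le L\le\infty$. For every target, the following are equivalent.
\begin{enumerate}
\item[(i)] For each $\varepsilon>0$, some stable linear generator of block size $b$ and depth $L$ has $\sup_N\W_N\le\varepsilon$.
\item[(ii)] For each $\varepsilon>0$, some stable linear generator of block size $b$ and depth $L$ has $\liminf_N\W_N\le\varepsilon$.
\item[(iii)] There are a $(b,L)$-limit tower $Z$ and a measurable $f:Z\times B\to\mathbb R^d$ such that, under the product measure, $\bigl(v,(f(T^tz,T^t\omega))_t\bigr)$ has the law of $(v,Y)$.
\end{enumerate}
\end{theorem}

The proof, and those of the corollaries, are in Appendix~\ref{app:class}. Write $\mathcal A(b,L)$ for the class of targets in the theorem. Table~\ref{tab} lists the unconditional classes.

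\begin{table}[h]
\centering
\caption{Unconditional targets that stable generators approximate uniformly in the horizon.}\label{tab}
\begin{tabular}{lll}
\toprule
Transitions & Depth & Stationary codes of\\
\midrule
Non-negative diagonal, selective or not & any & white noise\\
Non-selective, complex diagonal or dense & any & white noise and a rotation\\
Selective, block size $b\ge1$ & $1$ & white noise and a rotation\\
Selective, block size $b\ge1$ & $L\ge2$ & white noise and a $(b,L)$-limit tower\\
\bottomrule
\end{tabular}
\end{table}

Call a target \emph{weakly mixing given the covariates} if two copies of it, drawn independently given the same $v$, are jointly ergodic. Without covariates this is ordinary weak mixing: no non-constant function of the path oscillates at a single frequency.

\begin{corollary}[Collapse on weakly mixing targets]\label{cor:collapse}
Suppose that a target is weakly mixing given the covariates. It lies in $\mathcal A(\infty,\infty)$ if and only if it is a stationary code of $(v,\omega)$. In that case it is approximated, uniformly in the horizon, by single layers $h_t=\Lambda h_{t-1}+\omega_t\mathbf 1$ with continuous readouts, where $\Lambda$ is constant and diagonal with entries in $(0,1)$. Without covariates, the readout can be a feed-forward network.
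\end{corollary}

Every $\beta$-mixing process is a code of white noise~\cite{fo,ornstein}. This includes the stationary version of the hard-core chain of~\cite{berndt} for $0<p<1$. Mixing alone is not enough, as the next result shows.

\begin{corollary}[Failure of universality]\label{cor:scenery}
Colour the integers by independent fair bits and run an independent simple random walk. Let $Y_t\in\{\pm1\}^2$ record the current step and the colour of the current site. There is $c>0$ such that every stable unconditional linear generator, of any width, depth and block size, has $\liminf_N\W_N\ge c$.
\end{corollary}

\begin{corollary}[Non-selective models]\label{cor:nonsel}
Without covariates, $\mathcal A(b,1)=\mathcal A(1,1)$ for all $b\ge1$. This class consists of the codes of white noise and an independent ergodic rotation of a compact metrisable abelian group. It is also the class approximated by stable non-selective generators of any depth.
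\end{corollary}

\subsection{Example: expressivity gaps}

The targets below are unconditional and lie on a unit sphere, so the zero output has error exactly $1$.

\begin{proposition}\label{prop:gaps}
Let $\alpha$ be irrational.
\begin{enumerate}
\item[(a)] Fix $L\ge1$. Start from independent uniform points of the unit circle and set
\[
h^1_t=e^{2\pi i\alpha}h^1_{t-1},\qquad h^\ell_t=h^{\ell-1}_{t-1}h^\ell_{t-1}\quad(2\le\ell\le L+1),\qquad Y_t=h^{L+1}_t.
\]
This target is generated exactly with block size $1$ and depth $L+1$. Every stable generator of depth $L$, of any block size, has $\liminf_N\W_N\ge1$.
\item[(b)] Fix $b\ge0$. Some target on the unit sphere of $\mathbb C^{b+1}$ is generated exactly with block size $b+1$ and depth $2$, while every stable generator of block size $b$, of any depth, has $\liminf_N\W_N\ge1$.
\end{enumerate}
Consequently, for finite $b,b'\ge1$ and $L,L'\ge2$, we have $\mathcal A(b,L)\subseteq\mathcal A(b',L')$ if and only if $b\le b'$ and $L\le L'$.
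\end{proposition}

The target in (a) has a polynomial phase, and for $L=1$ it is a chirp. The proof is in Appendix~\ref{app:gaps}.

\section{The structure of stable linear generators}

Two results drive the implication (ii)$\Rightarrow$(iii). The first says that whatever a stationary linear layer remembers beyond its inputs moves by unitary matrices. It is an affine version of a classical principle of Furstenberg~\cite{f63}: linear maps that preserve a non-degenerate probability measure are confined to a compact group.

\begin{proposition}[A stationary layer is a unitary step]\label{prop:white}
Let $X$ be an ergodic system with a factor $X_0$. Suppose that a measurable vector $h$ satisfies $h\circ T=Ah+\beta$, where $A,\beta$ are $X_0$-measurable and $A$ has block size $b$ with $m$ blocks. Then the system generated by $X_0$ and $h$ is a factor, over $X_0$, of a $U(b)^m$-step over $X_0$.
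\end{proposition}

The unitary matrices obtained in this way depend on the noise, possibly on its whole history and with no regularity. The second result removes that dependence.

\begin{theorem}[Removing the noise from a step]\label{thm:exchange}
Let $Z$ be an ergodic system and $K$ a compact metrisable group. Every $K$-step over $Z\times B$ is a factor, over $Z$, of $Z^+\times B$ for some $K$-step $Z^+$ over $Z$.
\end{theorem}

The noise in the conclusion is not the original noise. This is where generation differs from state tracking: a generator may recode its noise, but it may not recode its covariates. Since the group $K$ is unchanged, applying the two results layer by layer preserves both depth and block size. Theorem~\ref{thm:exchange} is proved in Appendix~\ref{app:exchange} and Proposition~\ref{prop:white} in Appendix~\ref{app:class}.

\section{Conclusion}

We classified the stationary ergodic laws that stable linear generators with continuous gates approximate uniformly in the horizon. Selectivity, depth and dense blocks enlarge this class only through the part of a time series that is driven by covariates and initial conditions. There the gains are strict. For the part driven by noise, one non-selective diagonal layer and a non-linear readout are enough.

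\subsection{Limitations and future work}

The results are qualitative. Expressive transitions may still reduce the width needed for a given accuracy, or make training easier, so there is no conflict with the experiments of~\cite{berndt}. The lower bounds apply to every subclass of continuous gates, including neural networks. The realisation of general towers, and the example in Proposition~\ref{prop:gaps}(b), use continuous gates that need not be neural networks, and we do not identify the exact classes for such gates. Irregular grids and states that drift to infinity are not covered.

\appendix

\section{Background from ergodic theory}

We identify factors with invariant $\sigma$-algebras and write $X\vee X'$ for the factor generated by two others. A \emph{joining} is an invariant coupling. A map or joining is \emph{over $Z$} if it identifies the given copies of $Z$. The conditionally independent joining over $Z$ is written $X\times_ZX'$. Countably many ergodic extensions of $Z$ always have an ergodic joining over $Z$, namely a typical ergodic component of their conditionally independent joining.

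An extension $X\to Z$ is \emph{weakly mixing} if $X\times_ZX$ is ergodic. The product of an ergodic system and an i.i.d.\ shift is ergodic, so $Z\times B\to Z$ is weakly mixing. Up to isomorphism, $B$ may be given any non-atomic standard marginal.

A \emph{Haar extension} by $G$ is a $G$-step whose measure is the product of the base measure and the Haar measure $m_G$. Cocycles $c$ and $(\gamma\circ T)c\gamma^{-1}$ are \emph{cohomologous}, and the map $(z,g)\mapsto(z,\gamma(z)g)$ identifies their steps. An ergodic extension is \emph{distal} if it is built by steps, increasing limits and passage to intermediate factors. We use three standard facts, for which~\cite{glasner} is a general reference.

\begin{description}
\item[(F1)] \cite{f61,z76} After a change of variables $(z,g)\mapsto(z,\gamma(z)g)$, every $K$-step is a Haar extension by a closed subgroup of $K$. Consider a skew product with cocycle $c$ over an ergodic base. The product of the base measure and Haar measure fails to be ergodic exactly when $\Phi\circ T=\pi(c)\Phi$ for a non-trivial irreducible representation $\pi$ and a non-zero measurable $\Phi$. If this product is ergodic, it is the only invariant measure that projects to the base measure.
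\item[(F2)] \cite{veech,z76} If a compact metrisable group acts faithfully and continuously by automorphisms of an ergodic system, then the system is a Haar extension, by that group, of the factor of invariant sets. Every intermediate factor is the factor of invariant sets of its pointwise stabiliser.
\item[(F3)] \cite{f77,z76} An ergodic extension $X\to Z$ has a largest intermediate factor $Z'$ that is distal over $Z$, and $X\to Z'$ is weakly mixing. A distal extension and a weakly mixing extension of $Z$ are conditionally independent given $Z$ in every joining over $Z$.
\end{description}

We also use Marton's inequality~\cite{marton}. Writing $D$ for relative entropy, any law $\alpha$ of $N$ symbols can be coupled with a product law $p^{\otimes N}$ so that the expected fraction of differing symbols is at most $(D(\alpha\|p^{\otimes N})/2N)^{1/2}$.

\section{Concentration over a factor}

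This appendix gives a criterion for being a factor of $Z\times B$. It is a variant of relative extremality~\cite{thouvenot,austin}, arranged so that it can be iterated in Appendix~\ref{app:exchange}.

Let $(X,\mu)\to(Z,\nu)$ be an ergodic extension, with conditional measures $\mu^z$. A finite partition $P$ is viewed as a map to a finite set, and $U_t=P(T^tx)$ is the \emph{name} of $x$. Let $\mu^z_n$ be the law of $U_{1:n}$ under $\mu^z$. Let $\bar d_n$ be the Wasserstein distance for the normalised Hamming metric. Put $H_n=H(U_{1:n}\mid Z)$ and $\bar H=\lim H_n/n=\inf H_n/n$.

\begin{definition}[Tests and concentration]
For $C\ge1$, a \emph{$(C,\delta,N)$-test} is a random triple $W=(z,\xi,\xi')$, consisting of a point of $Z$ and two probability measures on $X$, such that
\begin{equation}\label{eq:test}
\E\xi\le C\mu,\qquad \E D(\xi\|\mu^z)\le\delta N,
\end{equation}
and likewise for $\xi'$. Its \emph{cost} is the expected $\bar d_N$-distance between the laws of $U_{1:N}$ under $\xi$ and $\xi'$. Let $a(C,\delta,N)$ be the supremum of the cost, and put
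\[
a(C)=\lim_{\delta\downarrow0}\limsup_{N\to\infty}a(C,\delta,N).
\]
The partition $P$ is \emph{concentrated over $Z$} if $a(C)=0$ for all $C$.
\end{definition}

In a test, both measures live on the fibre over $z$, so the law of $z$ is at most $C\nu$.

Tests may also be specified through laws of names. Let $\alpha$ be a random law of $U_{1:N}$ with $\E D(\alpha\|\mu^z_N)\le\delta N$. Suppose that the resulting law of $(z,U_{1:N})$ is at most $C$ times its law under $\mu$. Then reweighting $\mu^z$ by $d\alpha/d\mu_N^z$ gives a measure that satisfies~\eqref{eq:test}. In particular, concentration depends only on the factor generated by $P$ and $Z$.

\begin{lemma}\label{lem:conc}
\begin{enumerate}
\item[(a)] A limit in measure of concentrated partitions is concentrated.
\item[(b)] Every finite partition of $Z\times B$ is concentrated over $Z$.
\item[(c)] If every finite partition of $X$ is concentrated over $Z$, then $X$ is a factor of $Z\times B$ over $Z$.
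\end{enumerate}
\end{lemma}

Part (c) is a weak form of Thouvenot's theorem. We include a category argument in the style of~\cite{br}, which needs no finiteness of entropy.

\begin{proof}
(a) Replacing $P$ by $P'$ changes the cost of a test by at most $2C\mu(P\ne P')$.

(b) By (a), we may assume that $P$ depends only on $z$ and $\omega_{-k:k}$. Given $W$, use Marton's inequality to couple $\omega_{1:N}$ under both $\xi$ and $\xi'$ with a single i.i.d.\ word. The cost is at most $(2k+1)\sqrt{2\delta}+2k/N$.

(c) For a finite partition $P$, set
\[
e_n=\E\,\bar d_n\bigl(\law(U_{1:n}\mid z,U_{\le0}),\mu_n^z\bigr).
\]
This is the cost of a test with $C=1$ and expected relative entropy $H_n-n\bar H=o(n)$. Hence $e_n\to0$.

The joinings of $X$ and $Z\times B$ over $Z$ form a non-empty compact metrisable space, under convergence on measurable rectangles. Let $\mathcal J(P,\varepsilon)$ be the open set of joinings under which $P$ differs from some partition of $Z\times B$ with probability less than $\varepsilon$. We show that it is dense. Baire's theorem, applied to a countable dense family of partitions, then gives a joining in which $X$ is measurable with respect to $Z\times B$. That joining is the required factor map.

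Give $B$ the alphabet $[0,1]^{\mathbb N}$, and write $\omega^{\le k}$ for the first $k$ components. Fix a joining $\lambda$. After refining $P$, any neighbourhood of $\lambda$ contains all joinings whose law of $(U_0,z,\omega^{\le k}_{-k:k})$ is close enough to that under $\lambda$ in total variation, for some $k$.

Use component $k+1$ to mark each time independently with probability $1/n$. The marks cut $\mathbb Z$ into intervals. On each interval $I$, use component $k+2$ to draw a word $\widetilde U_I$ from the $\lambda$-conditional law of $U_I$ given $(z,\omega_I^{\le k})$. This rule commutes with the shift, so $\widetilde U$ is the name of a partition of $Z\times B$. The law of $(\widetilde U_0,z,\omega_{-k:k}^{\le k})$ is within $(2k+1)/n$ of the desired law.

Given $z$ and the marks, the words $\widetilde U_I$ are independent, and each has the law of $U_I$ given $z$. Starting from the first mark after time $0$, couple them one interval at a time with a true name, which has law $\mu^z$ independently of the marks. By convexity of $\bar d$, the expected fraction of errors on $I$ is at most $e_{|I|}$. Extend this to a coupling of $X$ and $Z\times B$ over $Z$, average it over time, and take a limit point. The result is a joining with
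\[
\Pr(U_0\ne\widetilde U_0)\le\E e_{|I_0|},
\]
where $I_0$ is the interval containing $0$. The right side tends to zero as $n\to\infty$. For large $n$, this joining lies in both $\mathcal J(P,\varepsilon)$ and the given neighbourhood.
\end{proof}

\section{Proof that the noise can be removed from a step}\label{app:exchange}

Until the end of Proposition~\ref{prop:rudolph}, let $X=Z\times B\times G$ be a Haar extension of $Z\times B$ with cocycle $c$, and assume that $X\to Z$ is weakly mixing. We write $\mu$ for its measure.

Let $\lambda_k$ be the law of $(\omega,\omega')$, where $\omega'$ is obtained by resampling each coordinate of $\omega$ independently with probability $1/k$. This law is symmetric. Let $\theta_k$ be the law of $\bigl((z,\omega,g),(z,\omega',g')\bigr)$, where $z\sim\nu$, $(\omega,\omega')\sim\lambda_k$ and $g,g'\sim m_G$ are independent.

\subsection{Sparse resampling randomises the group coordinate}

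\begin{lemma}\label{lem:erg}
For every $k\ge1$, the joining $\theta_k$ is ergodic.
\end{lemma}

\begin{proof}
Suppose not. By (F1) for $G\times G$, there are irreducible unitary representations $\pi,\pi'$, not both trivial, and a non-zero matrix function $\Phi(z,\omega,\omega')$ with
\[
\Phi\circ T=\pi(c(z,\omega))\,\Phi\,\pi'(c(z,\omega'))^* .
\]
By symmetry, assume that $\pi$ is non-trivial.

The function $\pi(g)^*\Phi\Phi^*\pi(g)$ is invariant on the system $(z,\omega,\omega',g)$. That system is a factor of the product of $X$ and an i.i.d.\ shift, so the function is constant. Since $\Phi$ does not depend on $g$, the constant commutes with $\pi(G)$, and it is scalar by Schur's lemma. The same argument applies to $\Phi^*\Phi$. After scaling, $\Phi$ is therefore unitary.

Take independent noises $\omega,\widetilde\omega$ and independent uniform labels $\ell_t\in\{1,\dots,k\}$. Put $\omega^i_t=\widetilde\omega_t$ if $\ell_t\le i$, and $\omega^i_t=\omega_t$ otherwise. Each pair $(\omega^{i-1},\omega^i)$ has law $\lambda_k$, while the ends $\omega^0=\omega$ and $\omega^k=\widetilde\omega$ are independent. Form the product of $k$ unitary factors
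\[
\Psi=\Phi(z,\omega^0,\omega^1)\,\Phi(z,\omega^2,\omega^1)^*\,\Phi(z,\omega^2,\omega^3)\cdots.
\]
The intermediate cocycles cancel, so
\[
\Psi\circ T=\pi(c(z,\omega))\,\Psi\,\pi''(c(z,\widetilde\omega))^*,\qquad\pi''\in\{\pi,\pi'\}.
\]
Thus $\pi(g)^*\Psi\pi''(\widetilde g)$ is invariant on the product of $X\times_ZX$ and the label shift. This system is ergodic, so the function is constant. Integrating over $g$ shows that the constant is zero, which is impossible for a unitary matrix.
\end{proof}

\begin{lemma}\label{lem:couple}
Fix $k$, $C$, $\gamma>0$, and a finite union $E$ of measurable rectangles in $X\times X$. If $\delta$ is small enough and $N$ large enough, every $(C,\delta,N)$-test admits a coupling $(x,x')$ of $\xi$ and $\xi'$, given $W$, such that
\[
\Bigl|\frac1N\sum_{t=1}^N\Pr\bigl((T^tx,T^tx')\in E\bigr)-\theta_k(E)\Bigr|\le\gamma .
\]
\end{lemma}

\begin{proof}
Draw $(\eta,\eta')\sim\lambda_k$ independently of $W$. By Marton's inequality and gluing, couple $x\sim\xi$ with $\eta$, and $x'\sim\xi'$ with $\eta'$, so that each noise word differs from its partner on an expected fraction at most $\sqrt{\delta/2}$ of $[1,N]$. Let $\theta$ be the average over $t\le N$ of the laws of $(T^tx,T^tx')$.

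Consider any sequence of tests with $\delta\to0$ and $N\to\infty$. The marginals of the measures $\theta$ are at most $C\mu$. Along a subsequence they therefore converge, on all measurable rectangles, to a probability measure $\theta_*$. This measure is invariant, and its two $Z$-coordinates agree.

The law of $z$ is at most $C\nu$, so by the mean ergodic theorem the time averages of the laws of $T^tz$ converge to $\nu$. The pair $(\eta,\eta')$ is independent of $z$. On a fixed window around a uniform time, it agrees with the two noises with probability tending to one. Hence $\theta_*$ projects to $\nu\otimes\lambda_k$. Lemma~\ref{lem:erg} and the uniqueness in (F1) give $\theta_*=\theta_k$. As the sequence was arbitrary, the claim follows.
\end{proof}

\subsection{From some matched blocks to almost all}

Lemma~\ref{lem:couple} lets us match a fixed proportion of long blocks. We keep those blocks and couple the others again.

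\begin{proposition}[Relative form of Rudolph's theorem]\label{prop:rudolph}
Every finite partition $P$ of $X$ is concentrated over $Z$.
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$. The maps $R_u(z,\omega,g)=(z,\omega,gu)$ commute with $T$. Choose a neighbourhood $O$ of the identity such that $\mu(P\ne P\circ R_u)\le\varepsilon$ for $u\in O$, and put $\rho=m_G(O)/4>0$. We prove that
\begin{equation}\label{eq:contract}
a(C)\le2\varepsilon\rho+(1-\rho)\,a(2C)\qquad\text{for all }C.
\end{equation}
Taking the supremum over $C$ gives $\sup_Ca(C)\le2\varepsilon$, which proves the proposition.

\paragraph{Choice of scale.}
Fix $C$ and $\gamma>0$. Choose $\delta_1>0$, and then $n$, such that
\begin{equation}\label{eq:scale}
a(2C,\delta_1,n)\le a(2C)+\gamma,\qquad \log2+C(H_n-n\bar H)\le\delta_1n/4.
\end{equation}
Call two words of length $n$ \emph{matched} if they differ in at most $2\varepsilon n$ places. Let $E$ be the set of pairs of points whose names on $[1,n]$ are matched.

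As $k\to\infty$, the measures $\theta_k$ converge on rectangles to the law of $(x,R_ux)$, where $x\sim\mu$ and $u\sim m_G$ are independent. By Markov's inequality, this law gives $E$ mass at least $m_G(O)/2=2\rho$. Fix $k$ with $\theta_k(E)>3\rho/2$.

Let $\delta\le\delta_1/16$ be small and $N$ large. Couple a given $(C,\delta,N)$-test by Lemma~\ref{lem:couple}. Averaging over residues modulo $n$, we find consecutive blocks $(t_j,t_j+n]$, $1\le j\le M$, that cover all but at most $2n$ points of $[1,N]$ and are matched in expected proportion at least $\rho$. Discard matched blocks at random to obtain a set $S$ of matched indices with $\E|S|=\rho M$. Write $w=(w_1,\dots,w_M)$ and $w'$ for the words of $x$ and $x'$ on these blocks.

\paragraph{Information bound.}
Put $z_j=T^{t_j}z$ and $Q^z=\bigotimes_j\mu_n^{z_j}$. Let $F=\log(\mu^{z_1}_{Mn}(w)/Q^z(w))$. Under $\mu$, the mean of $F$ is $MH_n-H_{Mn}\le M(H_n-n\bar H)$. Its negative part has mean at most $\E_\mu e^{-F}\le1$. By domination, the mean of $F$ in the test is at most $CM(H_n-n\bar H)+C$. Conditioning on $S$ raises expected relative entropy by at most $M\log2$. By~\eqref{eq:scale}, for large $N$,
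\begin{equation}\label{eq:info}
\E D\bigl(\law(w\mid W,S)\,\|\,Q^z\bigr)\le\delta N+C+M\delta_1n/4\le M\delta_1n/2.
\end{equation}
The same bound holds for $w'$.

\paragraph{Recoupling.}
For $j\notin S$, define
\[
\alpha_j=\law(w_j\mid W,S,w_S,w_{<j}),\qquad\alpha'_j=\law(w'_j\mid W,S,w'_S,w'_{<j}).
\]
Build a new coupling as follows. Draw $(W,S,w_S,w_S')$ as before. Then, for $j\notin S$ in increasing order, draw $(w_j,w_j')$ from a $\bar d_n$-optimal coupling of $\alpha_j$ and $\alpha_j'$. The laws of $(W,S,w)$ and of $(W,S,w')$ are unchanged. After filling in the uncovered times, we again have a coupling of the two laws in the test.

Let $J$ be an independent uniform index, and condition on the event $J\notin S$, which has probability $1-\rho\ge1/2$. We claim that $(z_J,\alpha_J,\alpha_J')$ is then a $(2C,\delta_1,n)$-test. Before conditioning, the law of $(z_J,w_J)$ is at most $C$ times the $\mu$-law of $(z,U_{1:n})$, so afterwards the constant is at most $2C$. Next, apply the chain rule to~\eqref{eq:info}, listing the blocks in $S$ first. Since $Q^z$ is a product and every term is non-negative,
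\[
\E\sum_{j\notin S}D(\alpha_j\|\mu_n^{z_j})\le M\delta_1n/2.
\]
Dividing by $(1-\rho)M$ gives the required bound. The same holds for $\alpha'_j$, which proves the claim.

The cost of the original test is therefore at most $2\varepsilon\rho+(1-\rho)(a(2C)+\gamma)+2n/N$. Letting $N\to\infty$ and then $\gamma\to0$ gives~\eqref{eq:contract}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
By (F1), the given step is a Haar extension $X$ of $Z\times B$ by a closed subgroup $G\le K$. Let $Z'$ be the largest distal extension of $Z$ in $X$. By (F3), $Z'$ and $Z\times B$ are conditionally independent given $Z$. Hence $Z'\vee B=Z'\times B$ and $Z'\cap(Z\times B)=Z$.

The right action of $G$ commutes with $T$ and fixes $Z$, so it preserves $Z'$. Its invariant sets in $Z'$ are those of $Z'\cap(Z\times B)=Z$. Let $G_0$ be the kernel of the action on $Z'$. By (F2), $Z'$ is a Haar extension of $Z$ by $G/G_0$. The pointwise stabiliser of $Z'\times B$ is $G_0$, so (F2) also shows that $X$ is a Haar extension of $Z'\times B$ by $G_0$.

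The extension $X\to Z'$ is weakly mixing by (F3). Proposition~\ref{prop:rudolph} and Lemma~\ref{lem:conc}(c) show that $X$ is a factor of $Z'\times B$ over $Z'$. Finally, lift the $G/G_0$-valued cocycle of $Z'$ to $G\le K$ by a Borel section. A typical ergodic component of $\nu\otimes m_G$ for the lifted cocycle is a $K$-step $Z^+$ that has $Z'$ as a factor over $Z$.
\end{proof}

\section{Proof of the classification}\label{app:class}

\subsection{Stationary layers}

\begin{proof}[Proof of Proposition~\ref{prop:white}]
First consider a single block. Let $\tau_x$ be the conditional law of $h$ given $x\in X_0$. Then $\tau_{Tx}$ is the image of $\tau_x$ under $y\mapsto A(x)y+\beta(x)$. The real dimension $q$ of the affine hull of $\tau_x$ does not increase along orbits, so it is almost surely constant.

We show that $\tau_x$ has bounded support. This is clear if $q=0$. Otherwise, call $x$ \emph{good} if $q+1$ independent samples from $\tau_x$ span a simplex of $q$-volume at least $\kappa$ with probability greater than $2\kappa$, and all lie in the ball of radius $R$ with probability greater than $1-\kappa$. For small $\kappa$ and then large $R$, the good set has positive measure.

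If $x$ and $T^tx$ are both good, a union bound gives a simplex in the hull of $\tau_x$ that lies in the ball, and whose image after $t$ steps lies in the ball and has volume at least $\kappa$. By ergodicity, almost every point of $X$ over a good $x$ has a time $t\ge0$ at which $T^tx$ is good and $|h\circ T^t|\le R$. The barycentric coordinates of $h$ in the first simplex equal those of $h\circ T^t$ in the second. They are therefore bounded in terms of $q,\kappa,R$. Thus $\tau_x$ has bounded support for almost every good $x$. This property passes from $x$ to $Tx$, so it holds almost everywhere.

The conditional mean $\bar h$ and the Hermitian conditional covariance $\Sigma$ are therefore finite, and
\begin{equation}\label{eq:centre}
(h-\bar h)\circ T=A(h-\bar h),\qquad\Sigma\circ T=A\Sigma A^*.
\end{equation}
The rank $s$ of $\Sigma$ is constant, by the argument used for $q$. Choose an $X_0$-measurable matrix $\Gamma$ with $s$ independent columns and $\Gamma\Gamma^*=\Sigma$, and write $h=\bar h+\Gamma u$. Both $A\Gamma$ and $\Gamma\circ T$ are full-rank square roots of $\Sigma\circ T$. Hence $A\Gamma=(\Gamma\circ T)c$ for an $X_0$-measurable $c\in U(s)$, and $u\circ T=cu$. For block size $0$, taking $\Gamma>0$ when $s=1$ gives $c=1$.

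Collect the blocks, padding with zeros, to obtain $u\circ T=cu$ with $c\in K=U(b)^m$. Take a $K$-step over $X$ with cocycle $c$. In it, $g^{-1}u$ is invariant and hence constant. So $u$, and therefore $h$, is a function of $(x,g)\in X_0\times K$.
\end{proof}

\begin{lemma}\label{lem:normal}
Given a target and a stable generator of block size $b$ and depth $L$, there are a $(b,L)$-tower $Z$, a function $f$ on $Z\times B$, and an ergodic joining over $V$ of $Z\times B$ with the target, such that
\[
\E|f-Y_0|\le\liminf_N\W_N .
\]
\end{lemma}

\begin{proof}
Take nearly optimal couplings along horizons that realise the lower limit. Extend them to include the noise and the states, and shift by a uniform time in $[1,N]$. By stability, the resulting laws have a weak limit point on two-sided sequences, which is stationary.

The limit satisfies~\eqref{eq:gen} because the gates are continuous. It has the correct marginals for $(v,\omega)$ and $(v,Y)$. By lower semicontinuity, $\E|r(x_0^L)-Y_0|\le\liminf\W_N$. Both marginals are ergodic, so almost every ergodic component retains them. Choose a component that also retains the inequality.

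Let $X_\ell$ be the factor generated by $x^\ell$. We show by induction that $X_\ell$ is a factor over $V$ of $Z_\ell\times B$, with $Z_\ell$ a $(b,\ell)$-tower. For $\ell=0$ take $Z_0=V$. For the inductive step, join $X_\ell$ and $Z_{\ell-1}\times B$ ergodically over $X_{\ell-1}$. By Proposition~\ref{prop:white}, $X_\ell$ is a factor of a $U(b)^m$-step over $Z_{\ell-1}\times B$. Theorem~\ref{thm:exchange} then gives $Z_\ell$.

Finally, join $Z_L\times B$ ergodically with the chosen component over $X_L$, and put $f=r(x_0^L)$.
\end{proof}

\subsection{Necessity}

The implication (i)$\Rightarrow$(ii) is immediate. Assume (ii). Lemma~\ref{lem:normal} gives towers $Z^j$ and functions $f_j$ on $Z^j\times B^j$, each joined with the target, such that $\E|f_j-Y_0|\to0$. Join all these systems ergodically over the target system $X_Y$, which is generated by $(v,Y)$. Put $Z=\bigvee_jZ^j$.

An ergodic joining over $V$ of finitely many $(b,L)$-towers is a $(b,L)$-tower: at each level, take the product of the groups. So $Z$ is a $(b,L)$-limit tower. It is distal over each $Z^j$, and (F3) gives $Z\vee B^j=Z\times B^j$.

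Since $f_j\to Y_0$ in probability, every finite partition of $X_Y\vee Z$ is a limit of partitions of the systems $Z\times B^j$. By Lemma~\ref{lem:conc}(a,b), it is concentrated over $Z$. By Lemma~\ref{lem:conc}(c), $X_Y\vee Z$ is a factor of $Z\times B$ over $Z$. This is (iii).\hfill$\square$

\subsection{Sufficiency}

It would not be enough to approximate the cocycles of a tower by continuous gates, because the errors would accumulate. We need exact cohomology. Results of this kind are known, see~\cite{lind}, and we include a proof of the form we use.

\begin{lemma}\label{lem:cont}
Let $T$ be a homeomorphism of a compact metric space with an ergodic measure $\nu$, and let $K$ be a compact connected Lie group. Every measurable $K$-valued cocycle $c$ is cohomologous to a continuous one.
\end{lemma}

\begin{proof}
Give $K$ a bi-invariant Riemannian metric, of diameter $\Delta$. Write $c=\exp\zeta$ with $\zeta$ bounded and measurable. By the theorems of Lusin and Tietze, $c$ agrees with a continuous map outside a set of arbitrarily small measure. This settles the case where $\nu$ lives on a finite orbit.

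Otherwise, we construct continuous cocycles $c_j$, and cocycles $\widetilde c_j$ cohomologous to $c$, with $\nu(c_j\ne\widetilde c_j)\le4^{-j}$. The case $j=1$ has just been done. Given stage $j$, cut the orbits measurably into blocks of length $2^j$ or $2^j+1$, by the two-height Rokhlin lemma~\cite{alpern}.

On a block $x,\dots,T^{n-1}x$, put $p_i=c_j(T^{i-1}x)\cdots c_j(x)$, with $p_0$ the identity. Write the product of $\widetilde c_j$ over the block as $p_n\exp(n\zeta)$ with $|\zeta|\le\Delta/n$. Take $\zeta=0$ if $c_j=\widetilde c_j$ throughout the block. Define
\[
\widetilde c_{j+1}(T^ix)=c_j(T^ix)\,p_i\exp(\zeta)p_i^{-1}.
\]
Its product over the block is again $p_n\exp(n\zeta)$. It is therefore cohomologous to $\widetilde c_j$, by a function that equals the identity on every block where $c_j=\widetilde c_j$. The other blocks have measure at most $(2^j+1)4^{-j}$.

Moreover, $\widetilde c_{j+1}=c_j\exp\zeta_j$ with $|\zeta_j|\le2^{-j}\Delta$. Choose a continuous $\zeta_j'$ with the same bound and $\nu(\zeta_j'\ne\zeta_j)\le4^{-j-1}$, and put $c_{j+1}=c_j\exp\zeta_j'$.

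The $c_j$ converge uniformly. By the Borel--Cantelli lemma, almost everywhere, $\widetilde c_j=c_j$ eventually and the product of the transfer functions stabilises. Hence the continuous limit is cohomologous to $c$.
\end{proof}

\begin{proof}[Proof of (iii)$\Rightarrow$(i)]
By martingale convergence, $f$ is close in $L^1$ to a function of a single $(b,L)$-tower and a finite window of noise. The noise is independent of the tower, so we may shift it and take the window to be $\omega_0,\dots,\omega_{1-q}$.

Apply Lemma~\ref{lem:cont} level by level. The tower is then realised on the compact space $V\times K_1\times\dots\times K_L$ with continuous cocycles $c_\ell$. Approximate once more in $L^1$, so that the function is bounded and uniformly continuous. Call it $F(z,\omega_0,\dots,\omega_{1-q})$.

Let layer $\ell$ store the columns of the matrices in $g^\ell\in K_\ell=U(b)^m$. The update
\[
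g^\ell_t=c_\ell(v_{t-1},g^1_{t-1},\dots,g^{\ell-1}_{t-1})\,g^\ell_{t-1}
\]
has block size $b$. Its entries extend continuously to all values of the lower states, by Tietze's theorem. Draw the initial states from the measure of the tower, given $v$.

For the noise window we use Vandermonde reconstruction, as in~\cite{orvieto}. Add to the first layer $q$ stationary channels $y^j_t=j\kappa\,y^j_{t-1}+\omega_t$, where $1\le j\le q$ and $\kappa>0$ is small. In $L^2$,
\[
y_t^j=\sum_{s=0}^{q-1}j^s\kappa^s\omega_{t-s}+O(\kappa^q).
\]
Inverting the matrix $(j^s)$ and dividing by $\kappa^s$ recovers each $\omega_{t-s}$, $s<q$, with error $O(\kappa)$. Let the readout apply $F$ to the tower state and these estimates.

This generator is stationary, hence stable. It is coupled with the target so that $\E|\widehat Y_t-Y_t|$ does not depend on $t$ and is as small as we wish.
\end{proof}

\subsection{The corollaries}

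\begin{proof}[Proof of Corollary~\ref{cor:collapse}]
Let the target lie in $\mathcal A(\infty,\infty)$. Then $X_Y$ is a factor over $V$ of $Z\times B$, with $Z$ distal over $V$. By Lemma~\ref{lem:conc}(b), its partitions are concentrated over $Z$. By (F3), $X_Y\vee Z=X_Y\times_VZ$.

A test on $X_Y$ over $V$ becomes a test over $Z$, with the same parameters and cost, by drawing $z$ from its conditional law given $v$. So the partitions of $X_Y$ are concentrated over $V$, and Lemma~\ref{lem:conc}(c) makes $X_Y$ a factor of $V\times B$.

Conversely, for a code of $(v,\omega)$ the construction above uses only the channels $y^j$. Without covariates, its readout can be approximated in $L^1$ by a feed-forward network~\cite{hornik}. This does not affect the states.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scenery}]
This is the $T,T^{-1}$ process. It is mixing, and Kalikow~\cite{kalikow} proved that it is not isomorphic to a Bernoulli shift. Non-trivial factors of $B$ are isomorphic to Bernoulli shifts~\cite{ornstein}, so it is not a factor of $B$. By Corollary~\ref{cor:collapse}, condition (ii) of Theorem~\ref{thm:main} fails for $b=L=\infty$.
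\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonsel}]
Over a point, a one-step tower has a constant cocycle, which can be diagonalised. For every $b\ge1$, the $(b,1)$-towers are therefore the ergodic systems generated by finitely many eigenfunctions. Their increasing limits are the ergodic rotations. The generator constructed for them above is non-selective.

Conversely, let $A$ be constant in~\eqref{eq:centre}. By Poincar\'e recurrence, $h-\bar h$ is almost surely a recurrent vector of $A$. It thus lies in the span of the eigenvectors whose eigenvalues have modulus one, and its coordinates in an eigenbasis are eigenfunctions of $T$.

Adjoining finitely many eigenfunctions to $Z\times B$, with $Z$ a $(1,1)$-tower, gives $Z^+\times B$ with $Z^+$ a $(1,1)$-tower, by (F3). Hence Lemma~\ref{lem:normal} holds for non-selective generators of any depth with a $(1,1)$-tower. The necessity argument then places the target in $\mathcal A(1,1)$.
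\end{proof}

\section{Proof of the expressivity gaps}\label{app:gaps}

In both parts, $Y_0$ is a function on a distal system $X_*$, has norm one, and has the same law as $-Y_0$. Given a generator, take the joining of Lemma~\ref{lem:normal} and extend it ergodically to include $X_*$. Let $Z_0,\dots,Z_L=Z$ be the levels of the tower, where $L$ is the depth of the generator.

The system $X_*\vee Z$ is distal, so $B$ is independent of it by (F3). It suffices to prove that $Y_0$ is independent of $Z$. For then $Y_0$ is independent of $f$, and
\[
\liminf_N\W_N\ge\E|Y_0-f|=\tfrac12\E\bigl(|Y_0-f|+|Y_0+f|\bigr)\ge1.
\]

\paragraph{Depth.}
Here $X_*$ is the torus $\mathbb T^{L+1}$ with
\[
T(x_1,\dots,x_{L+1})=(x_1+\alpha,\ x_2+x_1,\ \dots,\ x_{L+1}+x_L),
\]
which is ergodic for Haar measure~\cite{f61}. Let $E_j$ be generated by $Z_j$ and $x_1,\dots,x_j$. We show by induction that $(x_{j+1},\dots,x_{L+1})$ is independent of $E_j$. The case $j=0$ is trivial, and the case $j=L$ is what we need.

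Assume the claim for some $j<L$. Let $\chi$ be a non-trivial character of $(x_{j+2},\dots,x_{L+1})$, and let $n_q$ be its last non-zero frequency, so that $q\ge j+2$. Then $\chi\circ T^t$ is an $E_j$-measurable phase times a character of $(x_{j+1},\dots,x_{L+1})$ whose frequency at $x_{q-1}$ is $n_{q-1}+tn_q$. These frequencies are distinct. Hence the functions $\chi\circ T^t$ are conditionally orthonormal given $E_j$.

The system $E_{j+1}$ is a step over $E_j$, with some group coordinate $g$. For a finite-dimensional unitary representation $\pi$, put $M=\E[\chi\,\pi(g)\mid E_j]$. Then $M\circ T^t$ is a unitary matrix times $\E[(\chi\circ T^t)\pi(g)\mid E_j]$. Bessel's inequality gives
\[
\sum_{t\ge0}\|M\circ T^t\|_{\mathrm{HS}}^2\le\dim\pi.
\]
All terms have the same expectation, so $M=0$. By the Peter--Weyl theorem, $\E[\chi\mid E_{j+1}]=0$, which completes the induction.

\paragraph{Block size.}
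For $b=0$ the tower is trivial, and the rotation $Y_t=h^1_t$ from part (a) is the required target.

Let $b\ge1$ and $S=SU(b+1)$. By Zimmer's theorem~\cite{z77}, every aperiodic ergodic system has a Haar extension by any given compact metrisable group. Let $X_*$ be such an extension of the rotation by $\alpha$, with group $S$, coordinate $g$ and cocycle $c$. By Lemma~\ref{lem:cont}, we may take $c$ continuous. Put $Y_0=ge_1$, which is uniform on the unit sphere of $\mathbb C^{b+1}$. One layer generates the rotation $x_t$, and a second generates $Y_t=c(x_{t-1})Y_{t-1}$.

Let $E_j$ be generated by $Z_j$ and the rotation. We show by induction that $g$ is independent of $E_j$. This holds for $j=0$. By (F1), $E_{j+1}$ is a Haar extension of $E_j$ by a closed subgroup $G\le U(b)^m$. Adjoining $g$ gives a $(G\times S)$-step over $E_j$. By (F1) again, its conditional measures are translates of Haar measure on a closed subgroup $J\le G\times S$. Both conditional marginals are Haar, so $J$ projects onto $G$ and onto $S$.

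By Goursat's lemma, $S_0=\{s:(e,s)\in J\}$ is a closed normal subgroup of $S$, and $S/S_0$ is a quotient of $G$. Suppose that $S_0\ne S$. Then $S_0$ is finite, so the simple Lie algebra $\mathfrak{su}(b+1)$ is a quotient of the Lie algebra of $G$. Since $G$ is compact, it is also an ideal of that algebra. It thus embeds in $\mathfrak u(b)^m$ and, being simple, in one factor $\mathfrak u(b)$. This is impossible, because $(b+1)^2-1>b^2$.

Hence $J=G\times S$, and $g$ is independent of $E_{j+1}$. This completes the induction and the proof of Proposition~\ref{prop:gaps}.\hfill$\square$

\end{document}
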